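\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\deq}{\triangleq}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Limits of Abort Feedback in Optimistic Parallelization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  An optimistic runtime launches tasks without knowing which of them conflict,
  and aborts the losers. Versaci and Pingali proved that if $\alpha n/(d+1)$
  tasks are drawn uniformly at random from a conflict graph with $n$ nodes and
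  average degree $d$, then the expected fraction that aborts is asymptotically
  at most $\varphi(\alpha)=1-(1-e^{-\alpha})/\alpha$. Their worst case consists
  of $s=n/(d+1)$ disjoint cliques, as when every task needs one of $s$ locks.
  Uniform selection forgets which tasks have aborted, so one may hope to beat
  this curve by learning from the aborts.

  We determine how much such learning can gain on that worst case, for a fixed
  set of unit-time tasks. The scheduler chooses its batches adaptively, sees
  every outcome, and at each abort may ask $b$ yes/no questions about the lock
  of the aborted task. If $s,d\to\infty$ and $b=o(\log s)$, every scheduler
  using $\alpha s$ processors on average has conflict ratio at least
  $\varphi(\alpha)-o(1)$, even if it chooses the commit order. This range of $b$
  is best possible for the instance. Short reports do help when the expected
  time must be within a factor $1+1/s$ of the minimum. For $d\ge s^5$, the
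  optimal number of launches per task is then asymptotic to $\ln s$ if $b=0$.
  If $1\le b=o(\log s)$, it is asymptotic to $2\sqrt{(\log_2 s)/b}$ under a
  random commit order and to $\ln((\log_2 s)/b)$ under a chosen one. Finally,
  when all conflicts among launched tasks are revealed, we find the asymptotic
  worst-case trade-off between time and aborts over graphs of maximum degree
  $d$, for $\ln n\ll d\ll n$.
\end{abstract}

\vspace{3mm} \noindent{\bf Keywords}: Optimistic parallelization, Processor
allocation, Conflict ratio, Adaptive scheduling, Lower bounds, Turán's theorem.

\section{Introduction}

Many irregular programs consist of a large pool of tasks that may run in any
order, and whose conflicts become visible only when they run. Systems such as
Galois~\cite{Galois} execute these tasks optimistically and roll back those that
collide. Adding processors then yields more commits per step, but also more
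wasted work. Versaci and Pingali~\cite{VP} quantified this trade-off by
extending Turán's theorem to random induced subgraphs. Suppose that the conflict
graph has $n$ nodes and average degree $d$, and put $s=n/(d+1)$. If $\alpha s$
nodes are launched uniformly at random, the expected fraction that aborts is
asymptotically at most
\begin{equation}\label{eq:curve}
  \varphi(\alpha)\deq 1-\frac{1-e^{-\alpha}}{\alpha},
\end{equation}
and the worst graph is $K^n_d$, the disjoint union of $s$ cliques of size $d+1$
\cite[Thms.~2 and~3, Cor.~3]{VP}.

This settles the worst case for one way of selecting tasks. Practical schedulers
also react to aborts. They throttle the threads that suffer them~\cite{YL},
queue a loser behind its winner~\cite{DHS}, or infer conflicts statistically
when the hardware reports little about the cause of an abort~\cite{DRG}. There
is a precedent for expecting a gain: on a collision channel, feedback of
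constant size lets splitting algorithms exceed the throughput $1/e$ of slotted
Aloha~\cite{Gallager}.

The earlier work known to us does not say whether the same can happen here.
Competitive analyses of scheduling with unknown conflicts~\cite{AEST,Sun} bound
the makespan rather than the aborted work, and Busch et al.~\cite{BCKP} study
stability under adversarial arrivals. After~\cite{VP}, the closest work is the
analysis of input-queued switches by Karol, Hluchyj and Morgan~\cite{KHM}, where
outputs play the role of cliques. At $\alpha=1$ they find a throughput of
$1-1/e$ per input if losers are replaced by fresh requests, and of $2-\sqrt2$ if
losers are retried at once. These too are results about particular policies.
\emph{We prove that on $K^n_d$ no scheduler asymptotically improves on the
  curve~\eqref{eq:curve}, provided that each abort report has $o(\log s)$ bits
  and concerns only the aborted task and the committed ones.} Our contributions,
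all for graphs that change only by losing their committed nodes, are as follows.

\begin{itemize}
\item We extend the model of~\cite{VP} to schedulers that choose which tasks to
  launch and receive $b$ bits about each aborted task
  (Section~\ref{sec:model}).
\item We prove the lower bound just described, for $s,d\to\infty$. A scheduler
  that needs no reports matches it over a whole execution, on every graph of
  maximum degree $d\gg\ln^2 n$ (Section~\ref{sec:bound}).
\item For $d\ge s^5$ and $b=o(\log s)$ we find, with the leading constants, the
  work needed to finish $K^n_d$ within a factor $1+1/s$ of the minimum time. One
  bit per abort lowers it from $\ln s$ to $2\sqrt{\log_2 s}$ launches per task.
  Control of the commit order lowers it further to $\ln\ln s$
  (Section~\ref{sec:min}).
\item We determine how far the curve~\eqref{eq:curve} can be improved when all
  conflicts among launched tasks are revealed, for maximum degree $d$ with
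  $\ln n\ll d\ll n$ (Section~\ref{sec:full}).
\end{itemize}

\section{Modeling Schedulers with Feedback}
\label{sec:model}

Tasks are the nodes of a fixed graph $G$, whose edges are the conflicts. The
scheduler knows the number $n$ of nodes and a bound $d$ on their degrees, with
$1\le d<n$, but it does not know the edges. A node is \emph{pending} until it
commits. In each step the scheduler launches a nonempty \emph{batch} of pending
nodes. The batch is scanned in a \emph{commit order}, and a node commits unless
one of its neighbors has committed earlier in the same step. In that case it
aborts and stays pending. As in~\cite{VP}, the commit order is by default
uniformly random and drawn afresh in each step. A scheduler \emph{with
  priorities} instead chooses the order together with the batch. When one of our
algorithms produces an empty batch, the step is skipped.

Our lower bounds concern $K^n_d$, with $s=n/(d+1)$ an integer. Each node $x$
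needs a \emph{lock} $c(x)\in[s]=\{1,\dots,s\}$, and two nodes conflict when they
need the same lock. The map $c$ is uniformly random among the \emph{balanced}
maps, those that take each value $d+1$ times. Thus the name of a task says
nothing about its lock.

After each step, a \emph{$b$-bit scheduler} sees the commit order, which nodes
committed, and the locks of the committed nodes. For each node $x$ that has just
aborted, it may then ask up to $b$ questions of the form ``is $c(x)\in A$?'',
with $A\subseteq[s]$. Batches, priorities and questions may depend on random
bits and on everything seen so far. There is no limit on memory or computation.

\begin{remark}
  The case $b=0$ already contains every rule for choosing the number of
  processors from the observed conflict ratios, and every backoff or priority
  rule based on the record of aborts. The questions can extract any $b$ bits
  about the address of the lock or the identity of the winner. They cannot refer
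  to the unknown locks of \emph{other pending} tasks. For instance, a report
  that tells a task its rank among the losers of the same lock is outside the
  model.
\end{remark}

\subsection{Scheduling Goal}

Let $T$ be the number of steps and $W$ the number of launches until all nodes
have committed. Every step commits a node, so $T\le n$ and $W\le n^2$. We define
\begin{equation}
  \tau\deq\frac{\E T}{d+1},\qquad
  w\deq\frac{\E W}{n},\qquad
  \rho\deq1-\frac1w,\qquad
  \alpha\deq\frac{w}{\tau}.
\end{equation}
Here $w\ge1$ is the number of launches per task, and $\rho$ is the
\emph{conflict ratio} of the whole execution. On average the scheduler uses
$\E W/\E T=\alpha s$ processors and commits $s/\tau$ tasks per step. We want
both $\tau$ and $\rho$ to be small. On $K^n_d$ we always have $\tau\ge1$, since
a clique commits at most one node per step.

Asymptotic statements refer to sequences of instances and schedulers. We will
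use that $\varphi(\alpha)=1-\int_0^1e^{-\alpha y}\,dy$ increases continuously
and strictly from $0$ to $1$.

\section{Bounding the Value of Feedback}
\label{sec:bound}

In this section we show that the curve~\eqref{eq:curve} is a lower bound for all
schedulers with short reports. Put
\[
  \gamma\deq\frac{1+\frac12\ln(d+1)}{d+1}\le1 .
\]

\begin{theorem}\label{thm:main}
  Let $s\ge8$. On $K^n_d$ every $b$-bit scheduler, with or without priorities,
  satisfies
  \begin{equation}
    \rho\ \ge\ \varphi(\alpha)-\frac{3b}{\log_2 s}-4s^{-1/3}-2\sqrt\gamma .
  \end{equation}
\end{theorem}

The idea is that tasks whose locks are still uncertain collide essentially as
often as random ones, however they are chosen, and that most tasks commit before
their locks can be narrowed down. The proof needs four lemmas.

The first replaces balanced locks by independent ones, by a standard comparison
for balls and bins~\cite[Ch.~5]{MU}. Write $\E^*$ for expectation when the
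values $c(x)$ are independent and uniform in $[s]$. On observations that no
balanced map can produce, we let the scheduler continue in any legal way. The
symbols $\E,\tau,w,\rho,\alpha$ keep referring to balanced locks.

\begin{lemma}\label{lem:transfer}
  Every bounded function $Y$ of the execution satisfies
  $\E Y\le\gamma n+\ln\E^*e^Y$.
\end{lemma}
\begin{proof}
  Let $q$ be the probability that independent locks are balanced. From
  $n!\ge(n/e)^n$ and $j!\le e\sqrt j\,(j/e)^j$ we get
  \[
    q=\frac{n!}{((d+1)!)^s\,s^n}\ge\bigl(e\sqrt{d+1}\bigr)^{-s}=e^{-\gamma n}.
  \]
  Conditioned on being balanced, independent locks are uniform among the
  balanced maps. Hence $e^{\E Y}\le\E e^Y\le q^{-1}\E^*e^Y$.
\end{proof}

Next we disclose some locks for free, in the manner of the genie arguments for
collision channels~\cite{Molle}. Fix a real number $\sigma$ with
$2\le\sigma<s$, and put $\kappa\deq\sigma/(\sigma-1)$. The \emph{history} starts
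with the random bits of the scheduler. Each step appends the following entries,
one at a time:
\begin{enumerate}
\item the batch, and then its commit order;
\item the outcome of each launched node, in commit order, together with its lock
  if it commits;
\item the questions and their answers;
\item the lock of each pending node $x$ with $|S_x|\le\sigma$.
\end{enumerate}
Here $S_x$ is the set of values of $c(x)$ consistent with the entries about $x$
so far. Initially $S_x=[s]$, and an abort intersects $S_x$ with the set of locks
taken earlier in the step. A node is \emph{exposed} from the moment rule~4
applies to it, and \emph{hidden} otherwise. Exposure is a device of the analysis
and does not affect the scheduler.

\begin{lemma}\label{lem:product}
  With independent locks, given the history at any moment, the values $c(x)$ are
  independent and $c(x)$ is uniform in $S_x$.
\end{lemma}
\begin{proof}
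  We use induction on the entries. Batches, orders and questions are determined
  by the past and by randomness independent of the locks. Given the past, every
  other entry is a function of the lock of a single node. For an outcome this
  holds because $x$ aborts exactly when $c(x)$ was taken earlier in the step,
  and the locks taken are in the history. Conditioning a product of uniform
  distributions on a function of one coordinate only restricts the range of that
  coordinate.
\end{proof}

\begin{lemma}\label{lem:lucky}
  Let $\lambda\ge1$. Call a node \emph{lucky} if it becomes exposed after a
  number $a$ of aborts with $2^{ab}\le s/(\sigma\lambda)$. The number $\Lambda$
  of lucky nodes satisfies $\E\Lambda\le(2/\lambda+\gamma)n$.
\end{lemma}
\begin{proof}
  Take independent locks. While $x$ is hidden and pending, let
  \[
    M_x\deq2^{-q_x}\,\frac{s}{|S_x|},
  \]
  where $q_x$ counts the questions answered about $x$. Set $M_x=0$ if $x$
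  commits while hidden. If $x$ becomes exposed, freeze $M_x$ just before its
  lock is disclosed.

  Each entry changes at most one $M_x$, and we claim that it does not increase
  it in conditional expectation. By Lemma~\ref{lem:product}, an outcome either
  shrinks $S_x$ to a set $S'$ determined by the past, with probability
  $|S'|/|S_x|$, or sets $M_x$ to zero. An answer selects one of at most two
  nonempty parts of $S_x$, and each part contributes $M_x/2$ to the expectation.
  This proves the claim.

  The function $z\mapsto1+2\min(z/\lambda,1)$ is concave and non-decreasing, so
  \[
    \Pi\deq\prod_x\bigl(1+2\min(M_x/\lambda,1)\bigr)
  \]
  is a supermartingale, with a bounded number of steps. Initially
  $\Pi\le e^{2n/\lambda}$. A lucky node ends with
  $M_x\ge2^{-ab}s/\sigma\ge\lambda$, so at the end $\Pi\ge3^\Lambda$. Thus
  $\E^*e^\Lambda\le e^{2n/\lambda}$, and Lemma~\ref{lem:transfer} applies.
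\end{proof}

The last lemma limits the commits of hidden nodes. Let $H_t$ be the number of
hidden nodes in batch $t$, and let $h\deq\E\sum_tH_t/n$. Every node is hidden at
its first launch, so $1\le h\le w$.

\begin{lemma}\label{lem:hidden}
  For each step $t$, let $U_t\subseteq[s]$ be determined by the history up to
  the choice of batch $t$. Let $C_t$ count the hidden nodes that commit in step
  $t$ with a lock in $U_t$. Put $C=\sum_tC_t$ and $u=\E\sum_t|U_t|/n$. Then
  \begin{equation}
    \frac{\E C}{n}\le u\bigl(1-e^{-\kappa h/u}\bigr)+\sqrt{\gamma h},
  \end{equation}
  where the first term is read as $0$ if $u=0$.
\end{lemma}
\begin{proof}
  We may assume $u>0$. Put $L=\kappa h/u$. Take independent locks and condition
  on the history up to the choice of batch $t$. A hidden node $x$ of the batch
  needs lock $i$ with some probability $p_{xi}\le1/\sigma$, and so
  $1-p_{xi}\ge e^{-p_{xi}/(1-p_{xi})}\ge e^{-\kappa p_{xi}}$. Let
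  $\mu_i=\sum_xp_{xi}$, so that $\sum_i\mu_i=H_t$. By Lemma~\ref{lem:product}
  and convexity, the probability that no hidden node of the batch needs lock $i$
  is at least
  \[
    e^{-\kappa\mu_i}\ge e^{-L}(1+L-\kappa\mu_i).
  \]
  Let $C'_t\ge C_t$ be the number of locks in $U_t$ needed by hidden nodes of
  the batch. Its conditional mean is therefore at most
  \[
    B_t\deq|U_t|-e^{-L}\bigl((1+L)|U_t|-\kappa H_t\bigr).
  \]

  We use the bounded differences inequality~\cite{McD}: if $g$ is a function of
  $m$ independent variables, each of which can change it by at most $1$, then
  $\E e^{\theta(g-\E g)}\le e^{\theta^2m/8}$. It applies to $C'_t$ with $m=H_t$.
  Hence, for $\theta>0$, the variable
  \[
    \exp\bigl(\theta(C_t-B_t)-\theta^2H_t/8\bigr)
  \]
  has conditional mean at most $1$. This variable is determined by the history
  at the end of step $t$, so the product over all steps has $\E^*$-mean at most
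  $1$. Lemma~\ref{lem:transfer} now gives
  \[
    \E C\le\E\sum_tB_t+\frac{\theta hn}{8}+\frac{\gamma n}{\theta}.
  \]
  By the choice of $L$ we have $\E\sum_tB_t=nu(1-e^{-L})$. Taking
  $\theta=\sqrt{8\gamma/h}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
  Let $N$ be the number of nodes that are ever exposed, and let $\nu=\E N/n$.
  Apply Lemma~\ref{lem:hidden} with $U_t=[s]$, so that $u=\tau$ and $C=n-N$.
  Since $h\le w$, for every choice of $\sigma$ we obtain
  \begin{equation}\label{eq:all}
    1\le\tau\bigl(1-e^{-\kappa w/\tau}\bigr)+\nu+\sqrt{\gamma w}.
  \end{equation}
  Choose $\sigma=\lambda=s^{1/3}$. An exposed node that is not lucky has aborted
  $a$ times with $ab>\frac13\log_2s$. Thus $N-\Lambda\le3bW/\log_2s$, and
  Lemma~\ref{lem:lucky} yields
  \[
    \nu\le\frac{3bw}{\log_2s}+2s^{-1/3}+\gamma .
  \]
  Dividing~\eqref{eq:all} by $w\ge1$ gives
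  \[
    1-\rho\le\frac{1-e^{-\kappa\alpha}}{\alpha}+\frac{3b}{\log_2s}
    +2s^{-1/3}+2\sqrt\gamma .
  \]
  The first term on the right is at most $1-\varphi(\alpha)+(\kappa-1)$, and
  $\kappa-1\le2s^{-1/3}$.
\end{proof}

\begin{remark}\label{rem:learn}
  For $b\ge1$ put $k\deq\lceil\lceil\log_2s\rceil/b\rceil$. To \emph{learn} a
  set of nodes, launch its pending members in $k$ consecutive steps, asking for
  $b$ new bits of the lock at each abort. Consider the scheduler that learns all
  the nodes and then launches one node per lock in each step. It has $\tau=1$
  and $\alpha=w\le k+1$, and so $\rho=\varphi(\alpha)-e^{-\alpha}/\alpha$. If
  $b=\Omega(\log s)$, this is below the curve by a constant. Hence $b=o(\log s)$
  is exactly the range in which $\rho\ge\varphi(\alpha)-o(1)$ holds for all
  schedulers on $K^n_d$ as $s,d\to\infty$.
\end{remark}

\subsection{Analysis of a Matching Scheduler}

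The bound of~\cite{VP} concerns one step, whereas Thm.~\ref{thm:main} concerns a
whole execution. We now check that the curve can be sustained until the end.
This requires a bound on the maximum degree, because a graph of average degree
$d$ may contain a clique on about $\sqrt{nd}$ nodes.

\begin{proposition}\label{prop:blind}
  Let $\beta>0$, $0<\eta<1-\varphi(\beta)$ and
  $\Delta_*=1680(1+\beta)\eta^{-2}\ln n$. There is a scheduler that uses no
  priorities, sees only which nodes commit, and on every graph of maximum degree
  at most $d$ has
  \begin{equation}
    \tau\le\frac{1+\eta}{1-e^{-\beta}-\beta\eta}+\frac{\Delta_*+2}{d},\qquad
    w\le\frac{1}{1-\varphi(\beta)}+\frac{(\Delta_*+1)^2}{d}.
  \end{equation}
\end{proposition}

The scheduler is built from passes, which we analyze first. A
\emph{$(\Delta,\beta)$-pass} has $R=\lceil\Delta/\beta\rceil+1$ steps. Each
pending node is launched in one of them, chosen independently and uniformly.

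\begin{lemma}\label{lem:pass}
  Let $\Delta\ge\beta$ and $0<\eta\le1$, and suppose that the pending nodes
  induce a graph of maximum degree at most $\Delta$. In a $(\Delta,\beta)$-pass
  each node aborts with probability at most $\varphi(\beta)$. The aborted nodes
  induce a graph of maximum degree at most $(\varphi(\beta)+\eta)\Delta$, except
  with probability at most $n\exp\bigl(-\eta^2\Delta/(336(1+\beta))\bigr)$.
\end{lemma}
\begin{proof}
  Generate the order of step $t$ from independent uniform numbers
  $y_{t,x}\in[0,1]$. Following the proof of \cite[Thm.~2]{VP}, call a node
  \emph{threatened} if a neighbor precedes it in its batch. Only threatened
  nodes abort. Since $1-y/R\ge e^{-y/(R-1)}$ for $y\in[0,1]$, a node is
  unthreatened with probability at least
  \[
    \int_0^1(1-y/R)^\Delta\,dy\ge\int_0^1e^{-\beta y}\,dy=1-\varphi(\beta).
  \]

  Fix a pending node $v$, and let $X_t$ count its threatened neighbors in batch
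  $t$. Given the numbers $y_{t,x}$, this is a non-decreasing function of batch
  $t$. When balls are placed independently into bins, non-negative
  non-decreasing functions $f_t$ of the contents of distinct bins satisfy
  $\E\prod_tf_t\le\prod_t\E f_t$ (negative association,~\cite{DR}). We apply
  this given the orders, and then average over the orders, which are independent
  across steps. For $\theta\ge0$ we get
  $\E e^{\theta\sum_tX_t}\le\prod_t\E e^{\theta X_t}$.

  We have $X_t\le Y_t$, where the number $Y_t$ of neighbors of $v$ in batch $t$
  is binomial with mean at most $\beta$. For $\theta\le1/(1+\beta)$,
  differentiating its moment generating function twice gives
  \[
    \E\bigl[Y_t^2e^{\theta Y_t}\bigr]
    \le(\beta e^\theta+\beta^2e^{2\theta})\,e^{\beta(e^\theta-1)}
    \le e^4\beta(1+\beta).
  \]
  From $e^z\le1+z+z^2e^z/2$ for $z\ge0$ it follows that
  $\ln\E e^{\theta X_t}\le\theta\E X_t+28\theta^2\beta(1+\beta)$. As
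  $R\le3\Delta/\beta$,
  \[
    \ln\E e^{\theta\sum_tX_t}\le\theta\varphi(\beta)\Delta
    +84\theta^2(1+\beta)\Delta .
  \]
  Apply Markov's inequality with $\theta=\eta/(168(1+\beta))$, and take a union
  bound over $v$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:blind}]
  Write $\varphi=\varphi(\beta)$ and $\Delta_j=(\varphi+\eta)^jd$, and let $J$
  be the first index with $\Delta_J<\Delta_*$. The scheduler runs a
  $(\Delta_j,\beta)$-pass for $j=0,\dots,J-1$. After that it launches all
  pending nodes in every step.

  Say that pass $j$ \emph{fails} if it leaves maximum degree above
  $\Delta_{j+1}$. By Lemma~\ref{lem:pass}, a given pass is the first to fail
  with probability at most $n^{-4}$. Only the first $n$ passes can have pending
  nodes. Executions with a failure therefore have probability at most $n^{-3}$,
  and contribute at most $1/n$ to each of $\E T$ and $\E W$.

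  Suppose that no pass fails. Since $\Delta_j\ge\Delta_*\ge2\beta/\eta$, pass
  $j$ takes at most $(1+\eta)\Delta_j/\beta$ steps. The final stage takes at
  most $\Delta_*+1$ steps, because in each of them every pending node commits or
  loses a neighbor. Summing, and using $\beta(1-\varphi)=1-e^{-\beta}$, gives
  the bound on $\tau$.

  The probability that a given node is pending after $j$ passes, none of which
  has failed, is at most $\varphi^j$. The passes thus cost at most
  $1/(1-\varphi)$ launches per node, and the final stage costs at most
  $\varphi^J(\Delta_*+1)\le\Delta_*(\Delta_*+1)/d$.
\end{proof}

\begin{corollary}\label{cor:capacity}
  Fix $\beta>0$, and let $s\to\infty$, $d/\ln^2n\to\infty$ and $b=o(\log s)$.
  Subject to $\rho\le\varphi(\beta)+o(1)$, a scheduler without reports or
  priorities can commit $(1-e^{-\beta}-o(1))s$ tasks per step on every graph of
  maximum degree at most $d$. Under the same constraint, no $b$-bit scheduler,
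  even with priorities, commits more than $(1-e^{-\beta}+o(1))s$ tasks per step
  on $K^n_d$.
\end{corollary}
\begin{proof}
  For the first claim, let $\eta\to0$ slowly in Prop.~\ref{prop:blind}. For the
  second, Thm.~\ref{thm:main} gives $\varphi(\alpha)\le\rho+o(1)$. Hence
  $\alpha\le\beta+o(1)$, and
  $1/\tau=\alpha(1-\rho)\le1-e^{-\alpha}+o(1)\le1-e^{-\beta}+o(1)$.
\end{proof}

\section{Approaching the Minimum Time}
\label{sec:min}

By Cor.~\ref{cor:capacity}, short reports give no asymptotic gain in the worst
case at a fixed conflict ratio. This changes when almost every lock must be used
in almost every step. A few tasks with known locks are then valuable, since they
can be launched again and again to cover the locks that the other tasks happen
to miss.

\begin{theorem}\label{thm:min}
  Let $s\to\infty$, $d\ge s^5$ and $b=o(\log s)$. For $b\ge1$ put
  $K=(\log_2s)/b$. The infimum of $w$ over the $b$-bit schedulers that have
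  $\tau\le1+1/s$ on $K^n_d$ is
  \begin{enumerate}
  \item[(i)] $(1+o(1))\ln s$ if $b=0$, with or without priorities;
  \item[(ii)] $(2+o(1))\sqrt K$ if $b\ge1$ and the commit order is random;
  \item[(iii)] $(1+o(1))\ln K$ if $b\ge1$ and priorities are allowed.
  \end{enumerate}
\end{theorem}

We need one more consequence of Lemma~\ref{lem:hidden}. A \emph{slot} is a pair
$(t,i)$ of a step and a lock. Its \emph{load} is the number of nodes in batch
$t$ that need lock $i$, and it is \emph{insured} if one of these nodes is
exposed. Let $I$ be the number of insured slots.

\begin{lemma}\label{lem:insured}
  Let $un$ be the expected number of uninsured slots, so that
  $\E I=(\tau-u)n$. Then
  \begin{align}
    1-\E I/n&\le u\bigl(1-e^{-\kappa h/u}\bigr)+\sqrt{\gamma h},\label{eq:ins1}\\
    u\,e^{-\kappa h/u}&\le\tau-1+\sqrt{\gamma h}.\label{eq:ins2}
  \end{align}
\end{lemma}
\begin{proof}
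  Apply Lemma~\ref{lem:hidden} with $U_t$ the set of locks whose slot in step
  $t$ is uninsured. Every insured slot has exactly one commit, and all other
  commits are by hidden nodes with a lock in $U_t$. So $C=n-I$, which
  gives~\eqref{eq:ins1}. Substituting $\E I/n=\tau-u$ gives~\eqref{eq:ins2}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Thm.~\ref{thm:min}]
  Take $\sigma=(\log_2s)^2$, so that $\kappa=1+o(1)$. We may assume
  $w\le\log_2s$. For large $s$ we have $\gamma\le s^{-4}$, and hence
  $\sqrt{\gamma w}\le1/s$. Since $1\le\tau\le1+1/s$,
  inequality~\eqref{eq:all} gives
  \begin{equation}\label{eq:near}
    e^{-\kappa w}\le\tau e^{-\kappa w/\tau}\le\nu+2/s .
  \end{equation}

  \emph{Case (i).} Take $\lambda=s/\sigma$. Since $b=0$, every exposed node is
  lucky, and so $\nu\le2\sigma/s+\gamma$. By~\eqref{eq:near},
  $e^{-\kappa w}\le3\sigma/s$. Thus $w\ge(1-o(1))\ln s$.

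  In the other two cases take $\lambda=\sigma$, and note that $K\to\infty$ and
  $K\le\log_2s$. By Lemma~\ref{lem:lucky}, $\E\Lambda=o(n/K)$. Every exposed
  node that is not lucky has aborted more than
  \[
    K'\deq\frac{\log_2(s/\sigma^2)}{b}=(1-o(1))K
  \]
  times.

  \emph{Case (iii).} We may assume $w\le\ln K$. Since $\nu\le w/K'+o(1/K)$,
  inequality~\eqref{eq:near} gives $e^{-\kappa w}\le2(\ln K)/K$. Thus
  $w\ge(1-o(1))\ln K$.

  \emph{Case (ii).} We may assume $w\le2\sqrt K$, so that $h\le w=o(\ln s)$.
  By~\eqref{eq:ins2} we have $ue^{-\kappa h/u}\le2/s$. If $u$ were bounded away
  from zero along a subsequence, the left side would be $s^{-o(1)}$ there. Hence
  $u=o(1)$ and $\E I\ge(1-o(1))n$.

  Call a slot \emph{light} if its load is at most $K^{2/3}$, and \emph{heavy}
  otherwise. The expected number of heavy slots is at most $wn/K^{2/3}=o(n)$.
  So the set $\mathcal I$ of light insured slots satisfies
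  $\E|\mathcal I|\ge(1-o(1))n$.

  Condition on all the locks and on the history up to the choice of a batch.
  Since the commit order is random, each node in a slot $z$ of load $\ell_z$
  commits with probability $1/\ell_z$. This has two consequences. First, each
  exposed node commits exactly once, so
  \begin{equation}\label{eq:spent}
    \E N\ge\E\sum_{z\in\mathcal I}\frac1{\ell_z}.
  \end{equation}
  Second, put $j=\lceil K^{3/4}\rceil$. A given node aborts $j$ or more times in
  light slots with probability at most
  $(1-K^{-2/3})^j\le e^{-K^{1/12}}=o(1/K)$.

  Apart from such nodes and the lucky ones, whose expected number is $o(n/K)$,
  every exposed node is launched at least $K''\deq K'-j=(1-o(1))K$ times in heavy
  slots. We count the launches in light and in heavy slots separately, and
  use~\eqref{eq:spent}:
  \begin{align*}
    \E W&\ge\E\sum_{z\in\mathcal I}\ell_z+K''\bigl(\E N-o(n/K)\bigr)\\
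    &\ge\E\sum_{z\in\mathcal I}\Bigl(\ell_z+\frac{K''}{\ell_z}\Bigr)-o(n)
    \ \ge\ 2\sqrt{K''}\;\E|\mathcal I|-o(n).
  \end{align*}
  Thus $w\ge(2-o(1))\sqrt K$.
\end{proof}

\subsection{Analysis of a Scheduler with Reserves}

The upper bounds for $b\ge1$ come from Algorithm~\ref{alg:reserve}. It learns
the locks of a fraction of about $p$ of the nodes, as in Remark~\ref{rem:learn},
and keeps these nodes in reserve. Each slot then receives one reserve and about
$F$ other nodes. Under a random order the reserve is used up with probability
about $1/F$. With priorities it is used up only when it is alone, which has
probability about $e^{-F}$. Accordingly we set
\[
  (F,p)=
  \begin{cases}
    (\sqrt K,\ 1/\sqrt K)&\text{for a random commit order},\\
    (\ln K,\ 1/K)&\text{with priorities},
  \end{cases}
\]
together with $\eta=1/\ln K$ and $f=(1+2\eta)p$. Learning takes $k=(1+o(1))K$
steps. We write $D_t=d+2-t$ for the size, at the start of step $t$, of a clique
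that has committed a node in every earlier step.

\begin{algorithm}
  \small
  \tcp{Phase 1: build the reserves}
  mark each node independently with probability $(1+3\eta)p$\;
  learn the marked nodes, and call those still pending \emph{reserves}\;
  \tcp{Phase 2: insure every slot ($t$ is the next step)}
  \While{every lock has a reserve and $D_t\ge(d+1)/k$}{
    select one reserve of each lock\;
    select each pending unmarked node independently with probability $F/D_t$\;
    launch the selected nodes (with priorities, put the reserves last)\;
  }
  \tcp{Phase 3: finish}
  learn all pending nodes\;
  in each further step, launch one node of each lock that is still needed\;
  \caption{The scheduler with reserves}
  \label{alg:reserve}
\end{algorithm}

\begin{proof}[Proof of the upper bounds in Thm.~\ref{thm:min}]
  For case (i), apply Prop.~\ref{prop:blind} with $\beta=\ln(4s)$ and with
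  $1/(4s\beta)$ in the role of $\eta$. Then $\Delta_*=O(s^2\ln^3s\,\ln n)$,
  which is $o(\sqrt d)$ because $d\ge s^5$. So $\tau\le1+(1+o(1))/(2s)$ and
  $w\le(1+o(1))\ln s$.

  For cases (ii) and (iii), run Algorithm~\ref{alg:reserve}. Phase~1 takes at
  most $k$ steps, and in every later step each nonempty clique commits a node.
  Hence $T\le k+d+1\le(1+1/s)(d+1)$ in every execution. If Phase~2 is entered,
  every clique has also committed a node in each step of Phase~1. In that case
  every clique has exactly $D_t$ pending nodes at each test of the loop
  condition.

  Call an execution \emph{bad} if some lock has no reserve at one of these
  tests. We show that this is unlikely. Fix a lock, and let $g_t$ be its number
  of reserves at the start of step $t$. Each of $\eta$, $p$ and $1/k$ is at
  least $1/(2\log_2s)$. So for large $s$ and every integer $D\ge(d+1)/k$ we have
  $k\le\eta pD/2$. Moreover, by Hoeffding's inequality, a binomial variable with
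  $D$ trials deviates from its mean by $\eta pD/2$ or more in a given direction
  with probability at most
  \begin{equation}\label{eq:hoeff}
    e^{-\eta^2p^2D/2}\le e^{-\sqrt d}.
  \end{equation}
  Phase~1 commits at most $k$ marked nodes of the lock. Therefore
  $g_{k+1}\ge f(d+1)$, except with probability at most $e^{-\sqrt d}$.

  Consider a step of Phase~2 with $g_t<fD_t$. The number $Y$ of unmarked nodes
  launched in the slot is binomial, with $\E Y\ge(1-f)F$. Under a random order
  the reserve commits with probability
  $\E[1/(1+Y)]\le1/\E Y\le p/(1-f)$. With priorities it commits with probability
  $\Pr[Y=0]\le e^{-(1-f)F}=pe^{fF}$. For large $K$, in either case, this is at
  most $(1+\eta)p$.

  Suppose that $g_{k+1}\ge f(d+1)$ and that the reserves of the lock run out in
  Phase~2. Let $t_0$ be the last step of that phase with
  $g_{t_0}\ge fD_{t_0}$. Then at least $fD_{t_0}-1$ reserves of the lock commit
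  in steps $t>t_0$ of the phase that have $g_t<fD_t$. For a fixed $t_0$, the
  number of such commits is stochastically dominated by a binomial variable with
  $D_{t_0}\ge(d+1)/k$ trials and success probability $(1+\eta)p$.
  By~\eqref{eq:hoeff} it reaches $fD_{t_0}-1$ with probability at most
  $e^{-\sqrt d}$. A union bound over the locks and over $t_0$ shows that the
  execution is bad with probability at most $2ne^{-\sqrt d}=o(1/k)$.

  It remains to count launches. In expectation, Phase~1 makes at most
  $(1+3\eta)pkn$ and Phase~2 at most $(F+1)n$. Phase~3 launches each remaining
  node at most $k+1$ times. Unless the execution is bad, fewer than $n/k$ nodes
  remain for it. Altogether
  \[
    w\le(1+o(1))\,pK+F+3+o(1).
  \]
  This is $(2+o(1))\sqrt K$ in case (ii) and $\ln K+O(1)$ in case (iii).
\end{proof}

\section{Exploiting Complete Conflict Information}
\label{sec:full}

We finally remove the limit on the reports. Call a scheduler \emph{informed} if
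it is told all the edges among the nodes launched so far, including edges
between nodes launched in different steps. On $K^n_d$ such a scheduler can be
simulated with $b=\lceil\log_2s\rceil$.

A known strategy in this situation is to run each task once optimistically and
to plan a conflict-free second run from what the first one revealed~\cite{FRT}.
We show that a version of it is asymptotically optimal in the worst case.

\begin{theorem}\label{thm:full}
  Fix $\beta>0$, and let $s\to\infty$ and $d/\ln n\to\infty$. There is an
  informed scheduler without priorities that, on every graph of maximum degree
  at most $d$, has
  \begin{equation}
    w\le1+\varphi(\beta),\qquad\tau\le1+\frac{e^{-\beta}}{\beta}+o(1).
  \end{equation}
  Conversely, for any $b$ and even with priorities, every $b$-bit scheduler with
  $w\le1+\varphi(\beta)+o(1)$ on $K^n_d$ has $\tau\ge1+e^{-\beta}/\beta-o(1)$ on
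  that graph.
\end{theorem}
\begin{proof}
  Run one $(d,\beta)$-pass. The graph induced by the aborted nodes is then
  known. Color it greedily and launch one color class per step, so that no
  further node aborts. By Lemma~\ref{lem:pass}, $w\le1+\varphi(\beta)$. By the
  same lemma with $\eta\to0$ slowly, the number of colors is at most
  $(\varphi(\beta)+o(1))d$ with probability $1-o(1)$. It is always at most
  $d+1$. Hence
  \[
    \tau\le\frac1\beta+\varphi(\beta)+o(1)=1+\frac{e^{-\beta}}{\beta}+o(1).
  \]

  For the converse, we may let the scheduler ask for the entire lock at every
  abort, since it can ignore the extra answers. Take $\sigma=s/2$, so that
  $\kappa=1+o(1)$. A node is then exposed right after its first abort. So $h=1$,
  and every insured slot contains a launch that is not the first of its node.
  Thus $I\le W-n$. With $u$ as in Lemma~\ref{lem:insured},
  inequality~\eqref{eq:ins1} gives
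  \[
    1-\varphi(\beta)-o(1)\le u\bigl(1-e^{-\kappa/u}\bigr)
    \le1-\varphi(1/u)+(\kappa-1).
  \]
  Therefore $u\ge1/\beta-o(1)$. Since $ue^{-\kappa/u}$ increases with $u$,
  inequality~\eqref{eq:ins2} yields $\tau-1\ge e^{-\beta}/\beta-o(1)$.
\end{proof}

As $\beta$ varies, the conflict ratio $\varphi(\beta)/(1+\varphi(\beta))$ covers
the interval $(0,1/2)$. At the upper end $\tau$ tends to its minimum $1$, so
Thm.~\ref{thm:full} describes the entire trade-off.

\begin{example}
  Conflict ratios between $20\%$ and $30\%$ are suggested in~\cite{VP}. Consider
  the asymptotic regime of Cor.~\ref{cor:capacity}. At $20\%$, the best
  worst-case rate is about $0.371s$ commits per step with short reports, and
  about $0.526s$ for informed schedulers. At $30\%$, the two rates are about
  $0.533s$ and $0.813s$.
\end{example}

\section{Conclusions and Future Work}

The curve that Versaci and Pingali derived for uniform selection is,
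asymptotically, a limit for all schedulers that receive $o(\log s)$ bits about
each aborted task. On their worst-case graph, backoff, priorities and inference
from past outcomes cannot improve it by a constant. Such reports do reduce the
work sharply when the time must be almost minimal. At a fixed conflict ratio,
even complete information about the launched tasks gains only a constant factor.

Two questions remain open. The first concerns runtimes that report the name of
the winner and nothing else. Their worst-case trade-off lies between those of
Cor.~\ref{cor:capacity} and Thm.~\ref{thm:full}, and we have not determined it.
In particular, we do not know whether a bounded number of launches per task then
suffices to finish every graph of large maximum degree $d$ in $(1+o(1))d$ steps.
The second concerns programs in which commits create new tasks. A new task often
lies close to its parent, and this gives the scheduler a source of information
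that our model does not include.

\end{document}
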